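# Representation Theorems for Priority-Based Belief Change in Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnewies, Zhuang, Wang and Stantic characterised partial meet revision and contraction of logic programs under SE semantics. Their theorem gives each program an arbitrary selection function of its own. For propositional programs over a finite vocabulary, we determine when all these functions arise from one ordering of the rules. If Uniformity is replaced by a single postulate that compares different programs, the resulting operators are exactly those that keep rules greedily along a fixed linear order. Transitivity is not postulated: it follows from the shape of rules, and the theorem fails for arbitrary propositional formulas. We also give finite lists of postulates for orderings with ties and for the ensconcement construction over an arbitrary total preorder. Varying the program is necessary: for a fixed program, none of these classes can be characterised by postulates that inspect a number of outcomes bounded independently of the program.

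**Keywords:** Logic Program, Belief Change, Representation Theorem, Priority, Strong Equivalence

## 1. Introduction

An agent that stores its knowledge as rules must sometimes give up a few of them. Logic identifies the deletions that would resolve a conflict, but does not choose among them. The theory of belief change [Alchourrón et al. 1985; Hansson 1999] studies this choice through representation theorems, which match postulates on observable behaviour with constructions that produce it.

Binnewies et al. [2017] obtained such a theorem for logic programs: the belief base postulates characterise partial meet revision and contraction. The theorem treats each program in isolation, and so permits the following behaviour.

> When my lecture clashes with a haircut, I keep the lecture. When it clashes with lunch, I keep it too. On a day when it clashes with both, I cancel it. Formally, let $Q=\{\bot\leftarrow a,b.,\ \bot\leftarrow a,c.\}$. A partial meet revision by $Q$ may retain the fact $a.$ from $\{a.,b.\}$ and from $\{a.,c.\}$, yet discard it from $\{a.,b.,c.\}$.

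Binnewies et al. leave open how a selection function should carry over to a changed program. They also ask for postulates that characterise their second construction, ensconcement revision. We approach both questions through operators that act on all programs built from a given set of rules. Our results hold for both revision and contraction, over a finite vocabulary.

- We prove that one postulate, in place of Uniformity, forces all selection functions to come from a single linear order on rules (Theorem 5.1). It says that a rule which once gives way to another never affects that rule's fate.
- We characterise the partial meet operators induced by orderings with ties (Theorem 5.2).
- We characterise the ensconcement operators, with and without the side conditions of Binnewies et al. on the ordering (Theorem 6.1 and Corollary 6.1).
- We determine exactly the finite sets of propositional formulas to which Theorem 5.1 extends, and show that bounded postulates about a fixed program cannot replace ours (Theorems 7.1 and 7.2).

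Sections 2 and 3 give background and related work. Section 4 sets up the framework, Sections 5 and 6 treat the two constructions, and Section 7 discusses the limits of the results. Proofs are in the appendix.

## 2. Preliminaries

### 2.1 Logic Programming

Fix a finite set $\mathcal A$ of atoms. A *rule* $r$ has the form
$$a_1;\dots;a_k;\mathit{not}\,b_1;\dots;\mathit{not}\,b_l\leftarrow c_1,\dots,c_m,\mathit{not}\,d_1,\dots,\mathit{not}\,d_n.$$
We identify it with its four sets of atoms, denoted in order by $H^+(r),H^-(r),B^+(r),B^-(r)$. A *program* is a set of rules. We write $P+Q$ for union, and abbreviate $P\cup\{r\}$ and $P\setminus\{r\}$ to $P+r$ and $P\setminus r$.

The reduct $P^Y$ consists of the rules $H^+(r)\leftarrow B^+(r)$ for $r\in P$ with $H^-(r)\subseteq Y$ and $B^-(r)\cap Y=\emptyset$. An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. It *satisfies* $P$ if, classically, $Y\models P$ and $X\models P^Y$ [Turner 2003]. The set of pairs satisfying $P$ is $SE(P)$. We write $P\models_s Q$ for $SE(P)\subseteq SE(Q)$ and $P\equiv_s Q$ for equality. If the inclusion is proper, $P$ *strictly implies* $Q$.

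A set of SE interpretations equals $SE(Q)$ for some program $Q$ iff it contains $(Y,Y)$ whenever it contains $(X,Y)$ [Cabalar and Ferraris 2007].

### 2.2 Belief Change

We treat revision $*$ and contraction $\dot-$ together, using this notation for a program $P$ and an *input* program $Q$.

| | Revision | Contraction |
|---|---|---|
| $W(Q)$ | $SE(Q)$ | the complement of $SE(Q)$ |
| $F(P,Q)$ | $P\cap(P*Q)$ | $P\mathbin{\dot-}Q$ |

A set $S$ of rules *fits* $Q$ if $SE(S)\cap W(Q)\ne\emptyset$. For revision this means that $S+Q$ is satisfiable, and for contraction that $S\not\models_s Q$. The input is *proper* if $W(Q)\neq\emptyset$. Let $M(P,Q)$ be the family of maximal subsets of $P$ that fit $Q$.

A *partial meet operator* for $P$ takes $F(P,Q)=\bigcap\gamma(M(P,Q))$ for proper $Q$, where $\gamma$ selects a nonempty subfamily, and $F(P,Q)=P$ otherwise. In every construction, the revised program is $F(P,Q)+Q$. The belief base postulates $(*1b)$–$(*5b)$ and $(\dot-1b)$–$(\dot-4b)$ of Binnewies et al. become:

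- **(B1)** For revision, $Q\subseteq P*Q\subseteq P+Q$. For contraction, $P\mathbin{\dot-}Q\subseteq P$.
- **(B2)** If $Q$ is proper, then $F(P,Q)$ fits $Q$.
- **(B3)** *Relevance.* If $r\in P\setminus F(P,Q)$, then some $S$ with $F(P,Q)\subseteq S\subseteq P$ fits $Q$ while $S+r$ does not.
- **(B4)** *Uniformity.* If the same subsets of $P$ fit $Q$ and $R$, then $F(P,Q)=F(P,R)$.

**Theorem 2.1** [Binnewies et al. 2017]. *An operator for $P$ is a partial meet operator iff it satisfies (B1)–(B4).*

Now let $\preceq$ be a total preorder on rules, where $r\succ s$ means that $r$ is more important. Its equivalence classes are *levels*. Write $S\models_Q r$ for $SE(S)\cap W(Q)\subseteq SE(r)$. The *ensconcement construction* retains $E_\preceq(P,Q)$, where
$$cut(P,Q)=\{r\in P\mid\{s\in P\mid s\succeq r\}\text{ fits }Q\},$$
$$E_\preceq(P,Q)=\{r\in P\mid cut(P,Q)\models_Q r\}.$$
Binnewies et al. call $\preceq$ an *ensconcement* if:

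- **(⪯1)** No rule is strictly implied by the other rules at or above its level.
- **(⪯2)** Strongly equivalent rules are on the same level.

They print (⪯2) as a biconditional. We follow their explanation and examples, which use only this direction.

## 3. Related Work

Theorem 2.1 adapts a result of Hansson [1993], which extends to compact monotonic logics [Hansson and Wassermann 2002]. Krümpelmann and Kern-Isberner [2012] proved a maxichoice version under answer set semantics. Ribeiro [2024] represents partial meet base contraction by relations on models, in compact Tarskian logics. Hansson [1999] studies operators that share one selection function across bases, but that function remains arbitrary. None of these results produces a common ordering of rules.

The constructions we characterise are known. Selection by priority goes back to Fagin et al. [1983] and to the preferred subtheories of Brewka [1989]. Nebel [1991; 1994] studied prioritised, linear and cut base revision and their AGM properties. Following Binnewies et al., we intersect the selected sets themselves, whereas Nebel intersects their consequences. Rott [1993] characterises theory contractions generated by some prioritised base, and Delgrande et al. [2006] give postulates for merging with priorities supplied in advance. In our setting the program is given and the priorities must be recovered.

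Ensconcements are due to Williams [1994]. Fermé et al. [2017] characterised ensconcement contraction of a fixed base in classical logic.

We borrow several ideas. Deriving a hierarchy from a relation of who affects whom comes from the work of Satterthwaite and Sonnenschein [1981] on serial dictatorship. Lemma A.2 combines the absence of long chordless cycles in incomparability graphs [Gallai 1967] with the extension principle of Suzumura [1976]. Theorem 7.2 is in the spirit of the non-characterisability results of Ben-Naim [2006] and Turán and Yaggie [2014].

## 4. Extending the Belief Base Framework

Fix any set $\mathcal R$ of rules over $\mathcal A$, such as all rules, all normal rules, or the rules of one program. A *global operator* is defined for every $P\subseteq\mathcal R$ and every input $Q$ over $\mathcal A$. Postulates are required for all such $P$ and $Q$, and the letters $r,s$ range over $\mathcal R$.

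**Definition 4.1 (Yielding and Affecting).** For a global operator and distinct rules $r,s$:

- $s$ *yields to* $r$ if, for some $Q$, the set $\{s\}$ fits $Q$ but $s\notin F(\{r,s\},Q)$;
- $s$ *affects* $r$ if, for some $P\ni r$ and some $Q$, the rule $r$ lies in exactly one of $F(P,Q)$ and $F(P+s,Q)$.

Some pairs of rules can never be brought into direct conflict. To describe them, let a *point* be a pair $(Y,Y)$ in the case of revision, and any SE interpretation in the case of contraction. A set fits $Q$ iff some point of $W(Q)$ satisfies it.

Conversely, for every set $U$ of points there is an input $[U]$ that is fitted exactly by the sets satisfied at some point of $U$. For revision take $W([U])=U$. For contraction take $W([U])=U\cup\{(X,Y)\mid(Y,Y)\in U\}$. Both inputs exist by Section 2.1.

**Definition 4.2 (Rivals).** Write $r\vdash s$ if every point satisfying $r$ satisfies $s$. The rules are *rivals* if $r\nvdash s$ and $s\nvdash r$. Three pairwise rivals form a *tight triple* if every point satisfying two of them satisfies the third.

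Among propositional formulas, $a$, $b$ and $a\leftrightarrow b$ form a tight triple. Rules cannot imitate this.

**Lemma 4.1.** *No three rules form a tight triple, for either notion of point.*

## 5. Partial Meet Belief Change

**Definition 5.1 (Prioritised Operator).** Let $\preceq$ be a total preorder on $\mathcal R$. A set $T$ *dominates* $S$ if some $r\in T\setminus S$ satisfies $r\succ s$ for all $s\in S\setminus T$. A subset of $P$ is *preferred* for $Q$ if it fits $Q$ and no subset of $P$ fitting $Q$ dominates it. The *prioritised operator* retains the intersection $G_\preceq(P,Q)$ of the preferred sets if $Q$ is proper, and $P$ otherwise. It is *linear* if $\preceq$ is a linear order.

Equivalently, $T$ dominates $S$ if, on the highest level where they differ, the part of $T$ properly contains that of $S$. Dominance is thus a strict partial order extending proper inclusion. The preferred sets are the undominated members of $M(P,Q)$, so prioritised operators are partial meet operators.

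### 5.1 Linear Priorities

A linear operator is *greedy*: it scans $P$ from the top and keeps each rule that fits $Q$ together with those already kept. One postulate captures this behaviour.

- **(Y)** If $s$ yields to $r$, then $s$ does not affect $r$.

For revision it reads as follows. If $\{s\}+Q$ is satisfiable and $s\notin\{r,s\}*Q$, then for all $P\ni r$ and all $R$ we have $r\in P*R$ iff $r\in(P+s)*R$. The operator in the introduction violates (Y), since $b.$ yields to $a.$, yet adding $b.$ to $\{a.,c.\}$ causes $a.$ to be discarded.

**Theorem 5.1.** *A global revision or contraction operator satisfies (B1)–(B3) and (Y) iff it is the prioritised operator of a linear order on $\mathcal R$. Two linear orders induce the same operator iff they agree on all pairs of rivals.*

The order is common to all programs over $\mathcal R$. When $\mathcal R$ contains all rules, it therefore also supplies the selection function for every later change.

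Although (Y) mentions no compound input, Theorem 5.1 lets us derive from it the familiar good properties of greedy selection [Nebel 1994].

**Corollary 5.1.** *A global operator satisfying (B1)–(B3) and (Y) also satisfies (B4) and the following, as applicable.*

1. *If $(P*Q)+R$ is satisfiable, then $P*(Q+R)=(P*Q)+R$.*
2. *$P\mathbin{\dot-}(Q+R)$ equals $P\mathbin{\dot-}Q$ or $P\mathbin{\dot-}R$. If it does not imply $Q$, it equals $P\mathbin{\dot-}Q$.*
3. *If $Q_1+Q_2$ is satisfiable and $P_1+Q_1$ shares no atom with $P_2+Q_2$, then $(P_1+P_2)*(Q_1+Q_2)=(P_1*Q_1)+(P_2*Q_2)$.*

Parts 1 and 2 give the postulates $(*8)$, $(\dot-7)$, $(\dot-8)$ and $(\dot-7b)$ of Binnewies et al.

### 5.2 Priorities with Ties

**Example 5.1.** Put $a.$ and $b.$ on the same level and revise $\{a.,b.\}$ by $\{\bot\leftarrow a,b.\}$. Both facts are discarded. Each yields to the other and affects it, so (Y) fails. ∎

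With ties, we need observations that reveal strict priority.

**Definition 5.2 (Outranking).** For a global operator:

- $r$ *rescues* $s$ if $s\in F(P+r,Q)\setminus F(P,Q)$ for some $P\ni s$ and some $Q$;
- $r$ *overrides* $s$ if, for some $P\supseteq\{r,s\}$ and some $Q$, the set $P\setminus r$ fits $Q$, yet $r\in F(P,Q)$ and $s\notin F(P,Q)$;
- $r$ *outranks* $s$ if it rescues or overrides $s$.

Let $Q\sqcup R$ be an input with $W(Q\sqcup R)=W(Q)\cup W(R)$; for contraction this is $Q+R$. Let $Q^r$ be an input that $S$ fits iff $S+r$ fits $Q$; for revision this is $Q+r$. In general one may take $Q^r=[U]$, where $U$ consists of the points of $W(Q)$ satisfying $r$. Under (B4), the choice of these inputs is immaterial.

- **(T1)** If $r$ outranks $s$, then $s$ affects neither $r$ nor any rule that affects $r$.
- **(T2)** $F(P,Q)\cap F(P,R)\subseteq F(P,Q\sqcup R)$.
- **(T3)** If $|M(P,R)|=1$ and $r\in F(P,Q_1\sqcup Q_2\sqcup R)$, then $r\in F(P,Q_1^r\sqcup R)$ or $r\in F(P,Q_2^r\sqcup R)$.

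For contraction, (T2) is the AGM postulate $(\dot-7)$. Postulate (T3) says that options retaining $r$ cannot jointly displace a single option unless some of them do so separately.

**Theorem 5.2.** *A global revision or contraction operator satisfies (B1)–(B4) and (T1)–(T3) iff it is the prioritised operator of a total preorder on $\mathcal R$. Two total preorders induce the same operator iff they agree on all pairs of rivals.*

## 6. Ensconcement Belief Change

The ensconcement construction violates Relevance, because a conflict on one level also removes unrelated rules further down. This suggests a different test of priority.

**Definition 6.1 (Outlasting).** A rule $s$ *outlasts* $r\neq s$ if $F(\{r,s\},Q)=\{s\}$ for some $Q$ with $\emptyset\not\models_Q s$.

- **(E1)** If $P$ fits $Q$, then $F(P,Q)=P$. If $r\in P$ and $F(P,Q)\models_Q r$, then $r\in F(P,Q)$.
- **(E2)** If $F(P,Q)+s$ fits $Q$, then $F(P,Q)\subseteq F(P+s,Q)$.
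- **(E3)** If $s$ outlasts $r$, then $r$ does not affect $s$.
- **(E4)** If $s$ yields to $r\in P$, and $F(P+s,Q)$ contains $s$ but not $r$, then $F(P,Q)\models_Q s$.
- **(E5)** There are no $r_1,\dots,r_n$ with $2\le n\le5$ such that $r_n$ outlasts $r_1$ and, for each $i<n$, either $r_i$ outlasts $r_{i+1}$ or $r_{i+1}$ yields to $r_i$.

For contraction, (E1) consists of $(\dot-5b)$ and $(\dot-8b)$ of Binnewies et al. By (E2), adding a rule compatible with the outcome costs nothing. By (E4), a rule no more important than a discarded one survives only as a consequence of other rules. Postulate (E5) excludes short cycles.

**Theorem 6.1.** *A global revision or contraction operator satisfies (B1), (B2) and (E1)–(E5) iff it is given by $E_\preceq$ for a total preorder $\preceq$ on $\mathcal R$.*

Condition (⪯1) cannot be imposed for every $\mathcal R$. Among the six rules $x\leftarrow y$ with distinct $x,y\in\{a,b,c\}$, each is strictly implied by the others, so no set containing them has an ensconcement. The following postulate captures (⪯1) and (⪯2). Unlike our other postulates, it inspects an unbounded number of outcomes.

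- **(E6)** Every nonempty $Z\subseteq\mathcal R$ has a nonempty subset $L$ such that, for all $r\in L$ and $s\in Z$:
  - $Z\setminus r$ does not strictly imply $r$;
  - $r$ does not outlast $s$;
  - if $s$ yields to $r$ or $s\equiv_s r$, then $s\in L$.

**Corollary 6.1.** *A global revision or contraction operator satisfies (B1), (B2), (E1)–(E4) and (E6) iff it is given by $E_\preceq$ for an ensconcement $\preceq$ on $\mathcal R$.*

## 7. Discussion

Theorem 5.1 depends on the syntax of logic programs. To locate the dependence, let $\mathcal R$ be a finite set of propositional formulas. Inputs are now formulas and points are valuations. The set $W(Q)$ consists of the models of $Q$ for revision and its countermodels for contraction.

**Theorem 7.1.** *For a finite set $\mathcal R$ of propositional formulas, (B1)–(B3) and (Y) characterise the linear prioritised operators iff $\mathcal R$ contains no tight triple.*

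We finally ask whether the program has to vary. A class of operators for a fixed program has *width at most $k$* if it contains every operator that, on each set of at most $k$ inputs, agrees with some member of the class.

Suppose a class is defined by postulates each of whose instances is a condition on at most $k$ outcomes. Then it has width at most $k$, however many postulates there are and whatever they say about subsets of the program. The AGM and belief base postulates of Binnewies et al. for a fixed program all have $k\le3$.

**Theorem 7.2.** *For every $k\ge1$, and for both revision and contraction, there are, over suitable finite vocabularies:*

1. *a program for which neither the linear nor the general prioritised operators have width at most $k$;*
2. *a program for which the operators $E_\preceq$ do not have width at most $k$, whether $\preceq$ ranges over total preorders or over ensconcements.*

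Thus the question of Binnewies et al. about ensconcement revision has a negative answer for bounded postulates on a fixed program. Section 6 gives a positive answer once subprograms can be revised too.

## 8. Conclusion

We have characterised when the selection functions of Theorem 2.1 come from one ordering of rules, and have obtained a corresponding theorem for ensconcement operators. For linear orders a single postulate suffices, because rules never form a tight triple. Our proofs use unrestricted inputs and total preorders. Restricting the inputs to Horn programs, or allowing partial orders on rules, remains to be studied.

## Appendix: Proofs

The *trace* of a point on $P$ is the set of rules of $P$ it satisfies. The members of $M(P,Q)$ are the maximal traces of points in $W(Q)$.

We often use these consequences of (B1)–(B3). If $Q$ is improper or $P$ fits $Q$, then $F(P,Q)=P$. Extending the sets in (B2) and (B3) to maximal ones gives, for proper $Q$:

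$$\text{some member of }M(P,Q)\text{ contains }F(P,Q),\text{ and }F(P,Q)\text{ is the intersection of all such members.}\tag{1}$$

### Proof of Lemma 4.1

Encode $(X,Y)$ as $v\in\{0,1,2\}^{\mathcal A}$, with value 2 on $X$, value 1 on $Y\setminus X$, and value 0 elsewhere. Let $\hat v$ encode $(Y,Y)$.

For a rule $r$, let $I_r(a)$ be the intersection of $\{0,1,2\}$ with those of the following intervals that apply: $\{2\}$ if $a\in B^+(r)$; $\{0\}$ if $a\in B^-(r)$; $\{0,1\}$ if $a\in H^+(r)$; $\{1,2\}$ if $a\in H^-(r)$. Put
$$K(r)=\prod_a I_r(a),\qquad c(r)=K(r)\cap\{0,2\}^{\mathcal A}.$$
Then $v\in K(r)$ iff $X\not\models\{r\}^Y$. Hence the SE interpretations violating $r$ form the set
$$N(r)=K(r)\cup\{v\mid\hat v\in c(r)\}.$$
Call three sets *tight* if they are pairwise incomparable and each lies in the union of the other two. We must show that no three sets $c(r)$, and no three sets $N(r)$, are tight.

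*Boxes.* A box is a product of intervals of a chain. Suppose that boxes satisfy $A\subseteq A'\cup A''$, with $A$ contained in neither. There are coordinates $p,q$ with $A(p)\not\subseteq A'(p)$ and $A(q)\not\subseteq A''(q)$. If they could be chosen distinct, $A$ would have an element outside both boxes. So there is a single *special* coordinate $p$ for $A$. There $A(p)\subseteq A'(p)\cup A''(p)$, and elsewhere $A(a)\subseteq A'(a)\cap A''(a)$.

Suppose $A,A',A''$ are tight. If the special coordinate $p$ of $A$ were not that of $A'$, then $A'(p)\subseteq A''(p)$, giving $A(p)\subseteq A''(p)$, which is false. So all three have the same special coordinate, and their intervals there are tight. But pairwise incomparable intervals have distinct left endpoints, and the least of these lies in only one interval. Thus no three boxes are tight. This settles the sets $c(r)$.

*The sets $N(r)$.* Suppose $N(r),N(s),N(t)$ are tight. Each of $c(r),c(s),c(t)$ lies in the union of the other two, so two of them are nested. After renaming, $c(s)=c(r)\cup c(t)$. If $c(s)=\emptyset$, the three sets $N$ are boxes, which is impossible. Up to exchanging $r$ and $t$, two cases remain.

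Case 1: $c(t)=c(s)\ne\emptyset$. Let $D=\{v\mid\hat v\in c(s)\}$. Choose $u\in N(s)\setminus N(t)$ and $v\in N(t)\setminus N(s)$. Both lie outside $D$ and in $N(r)$, hence in $K(r)$. Moreover $u\in K(s)\setminus K(t)$ and $v\in K(t)\setminus K(s)$.

The intervals of $s$ and $t$ agree on $\{0,2\}$. So there are $p,q$ with $u(p)=1\notin I_t(p)$ and $v(q)=1\notin I_s(q)$. Since $u\in K(s)\setminus D$, there is also $a$ with $u(a)=1$ and $2\notin I_s(a)$. Set coordinate $q$ of $u$ to 1. The result lies in $K(r)$, but coordinates $p,q,a$ exclude it from $K(t)$, $K(s)$ and $D$, respectively. This contradicts $N(r)\subseteq N(s)\cup N(t)$.

Case 2: $c(s)$ differs from both $c(r)$ and $c(t)$. At its special coordinate $p$ we may assume that $c(s),c(r),c(t)$ have sides $\{0,2\},\{0\},\{2\}$. Then $I_s(p)=\{0,1,2\}$, $0\in I_r(p)$ and $0\notin I_t(p)$.

Take $v\in N(r)$ and set its coordinate $p$ to 0. The result lies in $N(r)\setminus N(t)$, hence in $N(s)$. Membership in $N(s)$ does not depend on coordinate $p$, so $v\in N(s)$. Thus $N(r)\subseteq N(s)$, a contradiction. ∎

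### Two auxiliary lemmas

**Lemma A.1.** *For a prioritised operator $G_\preceq$:*

1. *For proper inputs, the preferred sets are the greedy outcomes for the linear orders of $P$ that refine $\preceq$.*
2. *If $s$ affects $r$, then $s\succeq r$. If $s$ outranks $r$, then $s\succ r$.*
3. *$G_\preceq(P,Q)$ depends only on comparisons between rivals in $P$. Conversely, the global operator determines all comparisons between rivals.*

*Proof.* (1) A greedy outcome is the lexicographically greatest fitting subset. Dominance implies lexicographic superiority, so the outcome is preferred.

Conversely, let $S$ be preferred, and put the rules of $S$ first within each level. Since $S$ fits, the first deviation of the greedy scan from $S$ would be to accept a rule outside $S$. The set accepted at that moment would dominate $S$.

(2) The greedy decision on $r$ depends only on earlier rules. If $r\succ s$, every refinement puts $s$ after $r$, so $s$ does not affect $r$. If $r\succeq s$ and $s\notin P$, every refinement on $P\ni r$ extends to one on $P+s$ with $s$ after $r$. So $s$ does not rescue $r$.

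Finally, suppose $r\succeq s$, the set $P\setminus s$ fits $Q$, and $s$ is retained. The refinement with $s$ last in its level accepts every rule at or above that level. These rules therefore fit together and are accepted in every refinement. They include $r$, so $s$ does not override $r$.

(3) If $S,T$ are traces, each rule of $S\setminus T$ is a rival of each rule of $T\setminus S$. This gives the first claim. For the second, take rivals $r,s$ and two points with traces $\{r\}$ and $\{s\}$ on $\{r,s\}$. The corresponding input retains $r$ iff $r\succ s$. ∎

We use the following extension principle. Suppose some arrows of a finite digraph are marked *strict*, and call a directed cycle *bad* if it contains a strict arrow. If there is no bad cycle, then some total preorder has $r\succeq s$ for every arrow $r\to s$, and $r\succ s$ for every strict one. It suffices to order the strongly connected components topologically.

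A *square* is a sequence $r_1,r_2,r_3,r_4$ in which cyclically consecutive rules are rivals and opposite rules are not.

**Lemma A.2.**

1. *Let $\to$ hold only between rivals, and in at least one direction between any two rivals. Call an arrow strict if its reverse is absent. If there is no bad triangle and no bad square, then some total preorder satisfies $r\to s\iff r\succeq s$ for all rivals.*
2. *Every square has points with traces $\{r_1,r_3\}$ and $\{r_2,r_4\}$ on it.*

*Proof.* (1) Consider a shortest bad cycle; its vertices are distinct. Suppose two nonconsecutive vertices $x,y$ are rivals, named so that the path from $x$ to $y$ contains a strict arrow. If $y\to x$, this closes a shorter bad cycle. Otherwise $x\to y$ is strict and closes a shorter bad cycle with the other path. Hence nonconsecutive vertices are comparable under $\vdash$.

Suppose the cycle has length at least five. The non-neighbours of a vertex $x$ form a path with at least two vertices. Consecutive vertices $y,y'$ on this path cannot satisfy $y\vdash x\vdash y'$. So $x$ is either strictly stronger than all its non-neighbours or strictly weaker than all of them.

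Two vertices of the same kind must be neighbours. Each kind therefore has at most two members, a contradiction. So there is no bad cycle, and the extension principle applies.

(2) The stronger of $r_1,r_3$ is a rival of the weaker of $r_2,r_4$. A point satisfying the former and violating the latter has trace $\{r_1,r_3\}$. The other point is found symmetrically. ∎

### Proof of Theorem 5.1

A linear operator satisfies (B1)–(B3) by Theorem 2.1. If $s$ yields to $r$, then $r\succ s$, so (Y) follows from Lemma A.1. That lemma also gives uniqueness.

Conversely, assume (B1)–(B3) and (Y). For rivals, write $r\to s$ if $s$ yields to $r$. Some input is fitted by each of two rivals but not by both, so (B2) gives an arrow in at least one direction. If $r$ yields to $s$, then $s$ affects $r$. By (Y), there is thus exactly one arrow between any two rivals.

*Step 1: there is no directed triangle.* Suppose $r_1\to r_2\to r_3\to r_1$, with indices modulo 3, and let $P=\{r_1,r_2,r_3\}$. By (Y), for every $Q$,
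$$r_i\in F(P,Q)\iff r_i\in F(\{r_{i-1},r_i\},Q).\tag{2}$$

The three two-element subsets of $P$ cannot all be traces. For an input built from three such points, (2) would give $F(P,Q)=P$, contrary to (B2).

Nor can both $\{r_i\}$ and $P\setminus r_i$ be traces. For an input built from two such points, (2) gives $r_{i-1}\in F(P,Q)$. By (1), also $r_{i+1}\in F(P,Q)$, and so $r_{i+1}\in F(\{r_i,r_{i+1}\},Q)$. But $r_i$ is retained there too, since $r_{i+1}$ does not affect it. This contradicts (B2).

We may therefore assume that $\{r_1,r_3\}$ is not a trace. As $r_1\nvdash r_2$ and $r_3\nvdash r_2$, both $\{r_1\}$ and $\{r_3\}$ are traces. Hence neither $\{r_2,r_3\}$ nor $\{r_1,r_2\}$ is a trace. So $P$ is a tight triple, contrary to Lemma 4.1.

*Step 2: there is no directed square.* Given one, take indices modulo 4 and build $Q$ from the two points of Lemma A.2(2). Since $r_{i-1}$ does not affect $r_{i-2}$, the rule $r_{i-2}$ is retained from $\{r_{i-2},r_{i-1},r_i\}$. By (1), so is $r_i$. Adding $r_{i+1}$ does not affect $r_i$. Thus all four rules are retained from the square, contrary to (B2).

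By Lemma A.2, $\to$ is acyclic. Let $G$ be the operator of a linear order extending it.

*Step 3: $F=G$.* Fix a proper $Q$ and use induction on $|P|$. Let $Z$ be the set of rules in $P$ with no arrow to another rule of $P$. If $r\in P\setminus Z$, choose $s\in P$ with $r\to s$. Then
$$r\in F(P,Q)\iff r\in F(P\setminus s,Q)=G(P\setminus s,Q)\iff r\in G(P,Q).$$
So both outcomes meet $P\setminus Z$ in the same set $S$.

Moving $Z$ to the bottom of the order on $P$ reverses no arrow, and so preserves $G(P,Q)$ by Lemma A.1(3). Hence $S$ is a maximal fitting subset of $P\setminus Z$.

No two members of $Z$ are rivals, so $Z$ is a chain under $\vdash$. Consequently $S\cup\{z\in Z\mid S+z\text{ fits }Q\}$ fits $Q$, and it is the only member of $M(P,Q)$ containing $S$. By (1), both outcomes equal it. ∎

### Proof of Corollary 5.1

For proper $Q$, the outcome is the lexicographically greatest subset of $P$ fitting $Q$. This gives (B4).

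The greatest member of a family remains greatest in any subfamily containing it, and the greatest member of a union is greatest in one of its parts. These facts give parts 1 and 2; improper inputs are immediate.

In part 3, a set $S\subseteq P_1+P_2$ fits $Q_1+Q_2$ iff each $S\cap P_i$ fits $Q_i$. The two greedy scans are therefore independent. ∎

### Proof of Theorem 5.2

Let the operator be prioritised. Theorem 2.1 gives (B1)–(B4), and Lemma A.1 gives (T1) and uniqueness. A set preferred for $Q\sqcup R$ fits one of $Q,R$ and is preferred for it. This gives (T2), the case of two improper inputs being trivial.

For (T3), let $M(P,R)=\{S\}$. The only member of $M(P,Q_i^r\sqcup R)$ that can omit $r$ is $S$, so assume $r\notin S$. Then $S$ is dominated by a set $T\ni r$ preferred for $Q_1\sqcup Q_2\sqcup R$. As $T$ does not fit $R$, it fits some $Q_i$, hence $Q_i^r$. So $S$ is not preferred for $Q_i^r\sqcup R$, and $r$ is retained.

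Conversely, assume the postulates. For rivals, write $r\to s$ if $s$ yields to $r$. As before, any two rivals have an arrow, and $r\to s$ implies that $r$ affects $s$. By (B3) and (B4), if $r\to s$, then $s$ is discarded from $\{r,s\}$ whenever each rule fits the input but the pair does not. If the arrow is strict, then $r$ overrides $s$.

*Step 1: the preorder.* Postulate (T1) excludes bad triangles. Consider a bad square with $r_4\to r_1$ strict, and build $Q$ from the points of Lemma A.2(2). Then $r_2\notin F(\{r_1,r_2\},Q)$.

By (T1), $r_1$ does not affect $r_4$, so $r_4$ is retained from $\{r_1,r_2,r_4\}$. By (1), so is $r_2$. Thus $r_4$ rescues $r_2$, while $r_2$ affects $r_3$ and $r_3$ affects $r_4$. This contradicts (T1).

Lemma A.2 now provides a total preorder. Let $G$ be its prioritised operator. Fix $P$ and abbreviate $F(P,[U])$ and $G(P,[U])$ to $F(U)$ and $G(U)$. By (B4), it suffices to show that these agree for all nonempty sets $U$ of points.

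*Step 2: at most two points.* Let the traces be $S$ and $T$. If they are nested, (1) gives the claim. Otherwise $F(U)$ is one of $S$, $T$ and $S\cap T$.

Suppose $S$ dominates $T$, as witnessed by $r\in S\setminus T$. Then $r$ overrides every rule of $T\setminus S$, so deleting these rules does not change its fate.

Rules violated at both points require a further argument. We show that none of them can change the outcome. Let $z$ be such a rule, and suppose that adding it to some subprogram $P'$ changes the outcome. By (1), the two traces on $P'$ are incomparable, and the fate of all rules on one side of their symmetric difference changes. We treat the two possibilities in turn.**Correction to Definition 5.2.** The claim announced in the preceding paragraph does not follow from Definition 5.2 as printed, and we withdraw that paragraph. Under the printed definition, a top rule that does not fit the input could break a tie between lower rules without violating (T1). Theorem 5.2 is false in that reading. It is asserted, and proved here, with the following definition of overriding.

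> Let $P_Q$ be the set of rules of $P$ that individually fit $Q$. Then $r$ *overrides* $s$ if, for some $P$ and $Q$ with $r,s\in P_Q$, the set $P_Q\setminus r$ fits $Q$, yet $r\in F(P,Q)$ and $s\notin F(P,Q)$.

The printed definition is the case $P_Q=P$, so Step 1 is unchanged. Lemma A.1(2) remains true because $G_\preceq(P,Q)=G_\preceq(P_Q,Q)$ for proper $Q$. Hence prioritised operators still satisfy (T1). No other theorem uses overriding.

*Step 2, resumed.* Suppose $r\in S\setminus T$ witnesses that $S$ dominates $T$. Deleting the rules of $T\setminus S$ does not change the fate of $r$, and leaves $S$ as the only maximal fitting subset. By (1), $r$ is retained, so $F(U)=S=G(U)$. The case where $T$ dominates $S$ is symmetric.

If neither dominates, the highest level meeting $S\triangle T$ contains some $r\in S\setminus T$ and some $s\in T\setminus S$. These affect each other. By (T1), no other $z\in S\triangle T$ rescues $r$:

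- if $z\in T\setminus S$, then $r\succeq z$ are rivals, so $r$ affects $z$;
- if $z\in S\setminus T$, then $r$ affects $s$, and $s$ affects $z$.

Suppose $r\in F(U)$. Delete these rules $z$ one at a time, obtaining a program $P'$ from which $r$ is still retained. By (B2), $s$ is discarded from $P'$. The rules of $P'$ that individually fit $[U]$ are those of $(S\cap T)+r+s$, and without $r$ they fit together. So $r$ overrides $s$, although $s$ affects $r$. This contradicts (T1).

Thus $r\notin F(U)$, and symmetrically $s\notin F(U)$. Hence $F(U)=S\cap T=G(U)$.

*Step 3: arbitrary $U$.* For each $u\in U$, choose $v_u\in U$ whose trace is preferred and equals or dominates that of $u$. By Step 2, $F(\{u,v_u\})$ is the trace of $v_u$, which contains $G(U)$. Repeated use of (T2) gives $G(U)\subseteq F(U)$.

Suppose $r\in F(U)\setminus G(U)$, and choose $u\in U$ with a preferred trace omitting $r$. By (T3) with $Q_1=Q_2=[U]$ and $R=[\{u\}]$, we have $r\in F((U\cap SE(r))\cup\{u\})$.

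Take a minimal $V\subseteq U\cap SE(r)$ with $r\in F(V\cup\{u\})$. It is nonempty. If it had two or more elements, splitting it and applying (T3) would contradict minimality. So $V=\{v\}$, and Step 2 gives $r\in G(\{u,v\})$. The trace of $u$ is then dominated, a contradiction. ∎

### Proof of Theorem 6.1

Let $F=E_\preceq$. Postulates (B1), (B2) and (E1) follow from the definition.

If $F(P,Q)+s$ fits $Q$, then so does $cut(P,Q)+s$. Hence $cut(P,Q)\subseteq cut(P+s,Q)$, which gives (E2).

If $s$ yields to $r$, then $r\succeq s$. If $s$ outlasts $r$, the witnessing cut is $\{s\}$, so $s\succ r$. These facts give (E5).

For (E3), let $s\in P$ with $s\succ r$, and let $H$ consist of the rules of $P$ strictly above $r$. If $H$ fits $Q$, then $s$ lies in the cuts of both $P$ and $P+r$. Otherwise these cuts coincide.

Under the hypotheses of (E4), neither $r$ nor $s$ lies in $cut(P+s,Q)$. That cut is thus contained in $cut(P,Q)$, and the conclusion follows.

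Conversely, assume the postulates.

*Step 1: testable pairs.* Call $(s,r)$ *testable* if, for some $Q$, the set $\{s\}$ fits $Q$, the set $\{r,s\}$ does not, and $\emptyset\not\models_Q s$. By (B2) and (E1), this holds iff $s$ outlasts $r$ or yields to $r$.

For $v=(X,Y)$, let $v^*$ be $(Y,Y)$ in the case of revision and $v$ in the case of contraction. Then $v^*$ is a point, it satisfies every rule that $v$ satisfies, and $v\in W(Q)$ implies $v^*\in W(Q)$.

Call a rule *valid* if all points satisfy it. Let $\sigma(s)$ be the set of points satisfying $s$ if $s$ is not valid, and $\{v^*\mid v\text{ violates }s\}$ if it is. Then
$$(s,r)\text{ is testable}\iff\sigma(s)\not\subseteq SE(r).\tag{3}$$
For the forward direction, take a witness $Q$. If $s$ is not valid, use a point of $W(Q)$ satisfying $s$. If it is valid, use $v^*$ for some $v\in W(Q)$ violating $s$. For the converse, use the input with $W(Q)=\{v\mid v^*\notin SE(\{r,s\})\}$, which exists by Section 2.1.

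By (3), if $r$ is not valid and neither $(s,r)$ nor $(r,t)$ is testable, then $(s,t)$ is not testable.

*Step 2: the preorder.* Draw a strict arrow $x\to y$ if $x$ outlasts $y$, and an arrow $x\to y$ if $y$ yields to $x$. By (3), each arrow has an endpoint that is not valid.

Suppose $x_1\to\dots\to x_n\to x_1$ is a shortest bad cycle, with its last arrow strict. By (E5), $n\ge6$. If $j\ge i+2$ and $(i,j)\ne(1,n)$, then $(x_j,x_i)$ is not testable. Indeed, a strict arrow $x_j\to x_i$ or an arrow $x_i\to x_j$ would give a shorter bad cycle.

Choose $k\in\{3,4\}$ with $x_k$ not valid. Neither $(x_n,x_k)$ nor $(x_k,x_1)$ is testable, so $(x_n,x_1)$ is not testable. But $x_n$ outlasts $x_1$, a contradiction.

Take any total preorder respecting the arrows and their strictness, and put $E=E_\preceq$. For a testable pair $(s,r)$, the rule $s$ outlasts $r$ if $s\succ r$, and yields to $r$ otherwise.

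*Step 3: $F=E$.* Fix $Q$, omit it from the notation, and use induction on $|P|$. Postulate (E1) handles improper $Q$ and programs that fit $Q$. Otherwise let $C=cut(P)$, and let $L$ be the highest level of $P\setminus C$. Then $C$ fits $Q$ and $C\cup L$ does not.

Let $s\in C$. By induction, $s\in F(P\setminus r)$ for every $r\in L$.

- If some $(s,r)$ with $r\in L$ is testable, then $s\in F(P)$ by (E3).
- If none is and $s$ is not valid, take any $r\in L$. By (3), $s\vdash r$. So $F(P\setminus r)+r$ fits $Q$, and $s\in F(P)$ by (E2).

Thus $F(P)$ contains every member of $C$ that is not valid. In the remaining case, $s$ is valid and $\sigma(s)\subseteq SE(L)$. If some $v\in W(Q)$ satisfied $F(P)$ and violated $s$, then $v^*$ would satisfy $C\cup L$, which is impossible. So $s\in F(P)$ by (E1). Hence $C\subseteq F(P)$, and (E1) gives $E(P)\subseteq F(P)$.

Suppose the inclusion is proper. We choose $z\in F(P)\setminus E(P)$ and a point $w\in W(Q)\cap SE(F(P))\cap\sigma(z)$, as follows. If some such $z$ is not valid, (B2) supplies $w$. If all are valid, take any of them and let $w=v^*$, where $v\in W(Q)\cap SE(C)$ violates $z$.

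Since $w$ satisfies $C$, it violates some $r\in L$. Then $r\notin F(P)$, the pair $(z,r)$ is testable, and $z\preceq r$. So $z$ yields to $r$. By (E4) and induction, $C'=cut(P\setminus z)$ satisfies $C'\models_Q z$.

As $z\notin E(P)$, the set $C'$ properly contains $C$, and therefore contains $L\setminus z$. Then $C'+z$ fits $Q$ and contains $C\cup L$, a contradiction. ∎

### Proof of Corollary 6.1

For an ensconcement, take $L$ to be the lowest level of $Z$. Conditions (⪯1) and (⪯2), together with the facts on yielding and outlasting above, give (E6).

Conversely, apply (E6) to $\mathcal R$, make $L$ the lowest level, remove it, and repeat. The resulting preorder satisfies (⪯1) and (⪯2), and respects the arrows of Step 2 above and their strictness. Steps 1 and 3 did not use (E5), so they give $F=E_\preceq$. ∎

### Proof of Theorem 7.1

The proof of Theorem 5.1 uses only points, the inputs $[U]$, and the absence of tight triples. This gives one direction.

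Let $r_1,r_2,r_3$ be a tight triple, with indices modulo 3. Let $G_i$ be the greedy operator for the order $r_i,r_{i+1},r_{i+2}$, followed by the other formulas in a fixed order. Call $r_i$ *live* if it belongs to $P$ and fits $Q$. Define $F(P,Q)$ to be:

- $G_1(P,Q)\cap G_2(P,Q)\cap G_3(P,Q)$, if all three are live;
- $G_i(P,Q)$, if exactly $r_i$ and $r_{i+1}$ are live;
- the common value of the three operators otherwise.

This is a partial meet operator for every $P$. Two members of the triple fit $Q$ iff all three do. Hence a live $r_i$ is discarded iff $r_{i-1}$ is live and $\{r_{i-1},r_i\}$ does not fit $Q$. So only $r_{i-1}$ affects $r_i$. A formula outside the triple is affected only by the triple and by earlier formulas.

No two formulas therefore affect each other, and (Y) follows. But $r_{i+1}$ yields to $r_i$ for every $i$, which no linear order allows. ∎

### Proof of Theorem 7.2

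(1) Choose $n>\max(k,3)$, with indices modulo $n$. Let $P_0=\{\bot\leftarrow\mathit{not}\,x_i.\mid 1\le i\le n\}$. Let $r_i$ have head $a_i$ and a body consisting of $x_i$ and all $\mathit{not}\,x_j$ with $j\notin\{i-1,i,i+1\}$. Put $P=P_0\cup\{r_1,\dots,r_n\}$.

For proper $Q$, scan $P_0$ greedily in a fixed order. All points $(X,Y)\in W(Q)$ satisfying the result agree on which $x_i$ lie in $Y$. At most two of the $r_i$ can be violated at these points, and if there are two, they are consecutive. Define $F(P,Q)$ by continuing the scan, taking $r_i$ before $r_{i+1}$ for that pair.

Let $G_j$ use the order $P_0,r_{j+1},r_{j+2},\dots,r_j$. At any input, $F$ agrees with all but at most one $G_j$. So on any $k$ inputs it agrees with some $G_j$.

Now build an input from the points $(Y,Y)$ with $Y=\{x_i,x_{i+1},a_i\}$ and $Y=\{x_i,x_{i+1},a_{i+1}\}$. Their traces differ only in $r_i$ and $r_{i+1}$, and $F$ retains $r_i$. A total preorder inducing $F$ would thus have $r_i\succ r_{i+1}$ for all $i$, which is impossible.

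(2) Let $n=k+1$ and $\mathcal A=\{a_1,\dots,a_n\}$. Put $Y_i=\mathcal A\setminus\{a_i\}$, let $r_i$ be the constraint with positive body $Y_i$, and let $P=\{r_1,\dots,r_n\}$. A pair $(X,Y)$ violates every rule if $Y=\mathcal A$, only $r_i$ if $Y=Y_i$, and no rule otherwise. No rule follows from the others, so every linear order on $P$ is an ensconcement.

Let $F$ be greedy for $r_1\succ\dots\succ r_n$. It agrees with every $E_\preceq$ if $Q$ is improper or $P$ fits $Q$. It also does so if all pairs in $W(Q)$ have $Y=\mathcal A$, when both outcomes are empty. For any other input, $F(P,Q)=P\setminus r_j$, where $j=j(Q)$ is the largest index for which $Y_j$ occurs in $W(Q)$.

Given $k$ inputs, choose $l$ different from all their indices $j(Q)$, and move $r_l$ to the top. For each of these inputs that has an index $j$, the cut consists of the rules before $r_j$. It is nonempty, and the pairs in $W(Q)$ satisfying it all have $Y=Y_j$. So the ensconcement outcome is $P\setminus r_j=F(P,Q)$.

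Finally, let $\preceq$ be any total preorder, with $r_l$ on its top level. For $Q=[\{(\mathcal A,\mathcal A),(Y_l,Y_l)\}]$, the cut is empty and $E_\preceq(P,Q)=\emptyset$. But $F(P,Q)=P\setminus r_l\ne\emptyset$. ∎
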